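# Sharp Regret Exponents for Thompson Sampling with Fractional Posteriors under Prior Mass Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional posterior, whose likelihood is raised to a power $\alpha\in(0,1)$, concentrates whenever the prior gives enough mass to neighborhoods of the truth. We determine how much regret such a condition can control for Thompson sampling with this posterior ($\alpha$-TS). Suppose the prior gives mass at least of order $\varepsilon^d$ to the ball of radius $\varepsilon^2$ in Rényi divergence of order $\beta$. We show that the regret has tail exponent at least
$$s=\Big(\alpha+\min\Big\{\frac{\alpha}{(\beta-1)_+},\frac d2\Big\}\Big)^{-1},$$
and that this exponent cannot be improved. Hence logarithmic expected regret is guaranteed if and only if $\alpha\le 1-\min\{1/\beta,d/2\}$. Above this threshold the worst growth rate is $T^{1-s}$, up to logarithmic factors. The upper bound requires no smoothness, conjugacy or Bernstein–von Mises approximation, and it applies to nonparametric priors. In one-parameter models that are differentiable in quadratic mean and have bounded rewards, the threshold is $\alpha=1/2$, and the worst regret exponent of standard Thompson sampling is $1/3$. The usual Kullback–Leibler prior mass condition permits nearly linear regret for every $\alpha$, even when it yields an almost parametric contraction rate.

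## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem, an agent repeatedly selects one of $K$ arms and receives a random reward from it. Its performance is measured by the regret, which is the mean reward lost relative to always playing the best arm. On a fixed instance, good algorithms have expected regret of order $\log T$ after $T$ rounds (Lai and Robbins, 1985). Thompson sampling (TS) (Thompson, 1933) draws a model for each arm from its posterior and plays the arm whose drawn model has the largest mean. It can be run with any prior and likelihood, but most frequentist guarantees concern particular choices of the two.

Jaiswal et al. (2023) approached general priors through $\alpha$-TS, in which the likelihood is raised to a power $\alpha<1$. The resulting posterior is attractive because it contracts under a prior mass condition alone (Zhang, 2006; Bhattacharya et al., 2019). Their regret analysis nevertheless has two ingredients: a prior mass condition on Rényi balls of order 2, and a finite-sample Bernstein–von Mises (BvM) theorem. The second ingredient restricts the theory to smooth parametric models whose scores have exponential moments. This leaves a basic question: *for which values of $\alpha$ does prior mass alone control the regret, and how large can the regret be for the other values?*

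**Our contributions:** The answer depends on $\alpha$, the order $\beta$ of the neighborhoods, and the exponent $d$ of their prior mass.

1. Beyond a logarithmic term, the regret exceeds $x$ with probability $\mathcal O(x^{-s})$, for the exponent $s$ in the abstract (Theorem 1). The only other assumption is that reward laws close to the truth in Hellinger distance have close means.
2. The exponent is sharp for every $(\alpha,\beta,d)$, already for two arms with bounded rewards (Theorem 2). For the order-2 balls of Jaiswal et al., logarithmic regret therefore needs a further hypothesis, such as their BvM conditions, precisely when $\alpha>1/2$.
3. A prior can satisfy the standard Kullback–Leibler (KL) condition for contraction at rate $n^{-1/(2+a)}$, with $a>0$ arbitrarily small, and still give regret $T/\mathrm{polylog}(T)$ for every $\alpha$ (Theorem 3).
4. For sub-Gaussian rewards, the same exponent governs standard TS (Theorem 4).

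Throughout, the problem is fixed while $T$ grows. Constants depend on the problem, and "worst case" refers to the worst fixed problem satisfying the assumptions.

Section 2 describes the setting and related work. Section 3 gives the assumptions, the main results and a proof sketch. Section 4 treats examples, and Section 5 lists open problems. Complete proofs are in the appendix.

## 2 Problem setup

Let $\Theta$ be any measurable space. Let $\{p_\theta:\theta\in\Theta\}$ be jointly measurable probability densities with respect to a $\sigma$-finite measure on $\mathbb R$, with finite means $\mu(\theta)$. Arm $k\in[K]$ yields i.i.d. rewards $X_{k,1},X_{k,2},\dots$ with density $p_{\theta_{0,k}}$, independently across arms. We write $\mathcal X$ for this whole array and put $\mu_{0,k}=\mu(\theta_{0,k})$.

Arm 1 is optimal, though not necessarily uniquely so, and $\Delta_k=\mu_{0,1}-\mu_{0,k}$. If $i_t$ is the arm played in round $t$, then
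$$\mathrm{Regret}(T)=\sum_{t=1}^T\Delta_{i_t}.$$

We use the affinity, the squared Hellinger distance and the Rényi divergence:
$$A_\lambda(\theta,\vartheta)=\int p_\theta^\lambda p_\vartheta^{1-\lambda},\qquad h^2=1-A_{1/2},\qquad D_\beta(\theta,\vartheta)=\frac{\log A_\beta(\theta,\vartheta)}{\beta-1}.$$
Here $D_1$ is the KL divergence, and $D_\beta(\theta,\vartheta)=\infty$ for $\beta\ge1$ unless $p_\theta$ is absolutely continuous with respect to $p_\vartheta$. Since $D_\beta$ is nondecreasing in $\beta$ (van Erven and Harremoës, 2014),
$$D_\beta(\theta,\vartheta)\ \ge\ D_{1/2}(\theta,\vartheta)\ \ge\ 2h^2(\theta,\vartheta)=\int(\sqrt{p_\theta}-\sqrt{p_\vartheta})^2\qquad(\beta\ge1/2).\tag{1}$$

### 2.1 $\alpha$-Thompson Sampling

Arm $k$ has a prior $\Pi_k$ on $\Theta$. For $\alpha\in(0,1]$, its $\alpha$-posterior after $n$ observations is
$$\Pi_{k,n}(d\theta)\ \propto\ \prod_{i=1}^n p_\theta(X_{k,i})^\alpha\ \Pi_k(d\theta).$$
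The algorithm starts with a fixed number $n_0\ge1$ of warm-up observations from each arm, which are not counted in the regret. Each round then has three steps.

1. Draw $\theta_k^t$ from the current $\alpha$-posterior of each arm $k$, independently.
2. Play an arm $i_t$ that maximizes $\mu(\theta_k^t)$, breaking ties by any rule.
3. Observe the next reward of that arm and update its $\alpha$-posterior.

Standard TS is the case $\alpha=1$.

### 2.2 Related Works

Logarithmic regret of TS is known for Beta priors (Agrawal and Goyal, 2012, 2013), Jeffreys priors in exponential families (Korda et al., 2013), Dirichlet sampling with bounded rewards (Riou and Honda, 2020), and smooth log-concave models (Mazumdar et al., 2020). Several of these results attain the Lai–Robbins constant, which we do not pursue. Baudry et al. (2023) give a general analysis of randomized policies that takes bounds on the sampling probabilities as input. The work closest to ours is Jaiswal et al. (2023). It has been extended to generalized linear bandits, again through a BvM theorem (Jaiswal et al., 2026), and to Gaussian process bandits (Roy et al., 2026).

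On the negative side, Honda and Takemura (2014) showed that certain improper priors cause polynomial regret in Gaussian bandits, because a rare initial sample stops the best arm from being played. Our lower bounds use this mechanism with proper priors that are thick at the truth. Liu and Li (2016) study the dependence of the regret on the prior weight of an atom at the true model. Polynomial regret tails were established for asymptotically optimal algorithms by Fan and Glynn (2021) and studied further by Panda and Agrawal (2026). To our knowledge, no earlier work determines the regret implied by the prior mass of neighborhoods. Table 1 lists special cases of our answer.

| Neighborhood | Prior mass | $\mathcal O(\log T)$ regret guaranteed iff | Worst exponent of $T$ otherwise |
|---|---|---|---|
| Rényi, order $\beta>1$ | positive | $\alpha\le1-1/\beta$ | $1-\frac{\beta-1}{\alpha\beta}$ |
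| Hellinger or KL | $\gtrsim\varepsilon^d$ | $\alpha\le 1-d/2$ | $1-\frac{2}{2\alpha+d}$ |
| Rényi, order 2 | $\gtrsim\varepsilon$ | $\alpha\le1/2$ | $\frac{2\alpha-1}{2\alpha+1}$ |
| KL | $\ge\exp(-C\varepsilon^{-a})$ | never | $1$ |

*Table 1: Expected regret of $\alpha$-TS under Assumption 3.1 and a prior mass condition.*

## 3 Regret Bounds

We make one assumption on the reward model and one on the priors.

**Assumption 3.1 (Identifiable mean).** For each $k$ and $\delta>0$,
$$\inf\{h(\theta,\theta_{0,k}):|\mu(\theta)-\mu_{0,k}|\ge\delta\}>0.$$

This is a qualitative form of the Rényi divergence assumption of Jaiswal et al. (2023). It holds if the model is *$\sigma$-sub-Gaussian*, meaning that $\mathbb E_\theta e^{t(X-\mu(\theta))}\le e^{\sigma^2t^2/2}$ for all $\theta$ and $t$. Indeed, following their argument, apply Hölder's inequality to $\int(p_\theta e^{-(1-\lambda)tx})^\lambda(p_\vartheta e^{\lambda tx})^{1-\lambda}$ and optimize over $t$. This gives
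$$A_\lambda(\theta,\vartheta)\le\exp\Big\{-\frac{\lambda(1-\lambda)(\mu(\theta)-\mu(\vartheta))^2}{2\sigma^2}\Big\},\qquad 0<\lambda<1.\tag{2}$$
In particular, the assumption holds for uniformly bounded rewards.

For $\beta\in[1/2,\infty)$, let $B(\varepsilon)=\{\theta:D_\beta(\theta_0,\theta)\le\varepsilon^2\}$. For $d\in(0,\infty)$, call a prior $\Pi$ *$(\beta,d)$-thick at $\theta_0$* if, for some $\kappa>0$,
$$\Pi(B(\varepsilon))\ge\kappa\varepsilon^d\qquad\text{for all }\varepsilon\in(0,1].$$
Call it *$(\beta,\infty)$-thick* if $\Pi(B(\varepsilon))>0$ for all $\varepsilon>0$.

**Assumption 3.2 (Prior thickness).** Each $\Pi_k$ is $(\beta_k,d_k)$-thick at $\theta_{0,k}$, where $\beta_k>1$ or $d_k<\infty$.

The models treated by Jaiswal et al. (2023) are $(2,1)$-thick. The choice $\beta=1/2$ gives Hellinger balls, which may have positive mass even when all KL divergences are infinite. With the convention $\alpha/0=\infty$, define
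$$b=\min\Big\{\frac{\alpha}{(\beta-1)_+},\frac d2\Big\},\qquad s=\frac1{\alpha+b},\qquad \alpha_c=1-\min\Big\{\frac1\beta,\frac d2\Big\}.\tag{3}$$
Assumption 3.2 makes $b$ finite. We have $s\ge1$ exactly when $\alpha\le\alpha_c$, and $s>1$ exactly when $\alpha<\alpha_c$.

### 3.1 Main Results

Only the thickness at the best arm enters the exponent. To state the leading constant, put
$$I_k(y)=-\log\sup\{A_\alpha(\theta,\theta_{0,k}):\mu(\theta)>y\},\qquad I_k=\lim_{y\uparrow\mu_{0,1}}I_k(y).$$
Under Assumption 3.1, $I_k>0$ for every suboptimal arm.

**Theorem 1.** *Let $\alpha\in(0,1)$ and suppose Assumptions 3.1 and 3.2 hold. Define $s$ and $\alpha_c$ by (3) with $(\beta,d)=(\beta_1,d_1)$. There is a constant $C$ such that, for all $T\ge2$ and $x>0$,*
$$\mathbb P\big(\mathrm{Regret}(T)>C\log T+x\big)\le Cx^{-s}.\tag{4}$$
*Consequently,*
$$\mathbb E[\mathrm{Regret}(T)]=\begin{cases}\mathcal O(\log T),&\alpha\le\alpha_c,\\ \mathcal O(T^{1-s}),&\alpha>\alpha_c.\end{cases}$$
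*If $\alpha<\alpha_c$, then also*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Regret}(T)]}{\log T}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k}.\tag{5}$$

In a $\sigma$-sub-Gaussian model, (2) bounds the right side of (5) by $\sum_{k:\Delta_k>0}2\sigma^2/\{\alpha(1-\alpha)\Delta_k\}$. This bound does not depend on the prior. The leading constant of Jaiswal et al. (2023) contains a prior-dependent factor that comes from the BvM approximation.

The next result shows that the exponent $s$, and therefore the threshold $\alpha_c$, is exact.

**Theorem 2.** *Fix $\alpha\in(0,1]$, $n_0\ge1$, and $(\beta,d)$ with $\beta>1$ or $d<\infty$. There are a two-armed problem with rewards in $[-1/2,3/2]$ and $(\beta,d)$-thick priors, and a constant $c>0$, such that*
$$\mathbb P\big(\mathrm{Regret}(T)\ge m/4\big)\ge\frac{c}{m^{s}(\log m)^{s+2}}\qquad\text{for all integers }2\le m\le T.$$
*In particular, $\mathbb E[\mathrm{Regret}(T)]=\Omega\big(T^{1-s}/(\log T)^{s+2}\big)$.*

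Assumption 3.2 excludes KL balls whose mass decays faster than every power. That is the usual situation in Bayesian nonparametrics, and the exclusion is necessary.

**Theorem 3.** *For every $a>0$ there is a two-armed problem with bounded rewards that has the following two properties. First, for some $C$, both arms $k$ and all $\varepsilon\in(0,1]$,*
$$\Pi_k\Big(\theta:\ \mathbb E_{\theta_{0,k}}\log\frac{p_{\theta_{0,k}}}{p_\theta}\le\varepsilon^2,\ \ \mathbb E_{\theta_{0,k}}\log^2\frac{p_{\theta_{0,k}}}{p_\theta}\le\varepsilon^2\Big)\ge e^{-C\varepsilon^{-a}}.\tag{6}$$
*Second, $\mathbb E[\mathrm{Regret}(T)]=\Omega\big(T/(\log T)^{3+2/a}\big)$ for every $\alpha\in(0,1]$ and $n_0\ge1$.*

Condition (6) implies the prior mass condition of Ghosal et al. (2000) with $\varepsilon_n\asymp n^{-1/(2+a)}$. Thus a contraction rate arbitrarily close to the parametric one gives no polynomial improvement over linear regret.

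Finally, the upper bound extends to standard TS with an arbitrarily small loss in the exponent.

**Theorem 4.** *Let $\alpha=1$, let the model be $\sigma$-sub-Gaussian, and suppose Assumption 3.2 holds. Define $s$ as in Theorem 1. For every $s'\in(0,s)$, the bound (4) holds with $s'$ in place of $s$, and $\mathbb E[\mathrm{Regret}(T)]=\mathcal O(T^{1-s'})$.*

### 3.2 Proof sketch

The formula for $s$ reflects the effect of one observation of probability about $1/\omega$. Such an observation can multiply the posterior weight of wrong parameters by $\omega^\alpha$. It can also divide the weight of parameters near the truth by $\omega^{\alpha/(\beta-1)}$. However, it cannot substantially harm those in $B(\omega^{-1/2})$, which carry prior mass $\omega^{-d/2}$. The odds against the truth can therefore reach $\omega^{\alpha+b}$, and the best arm is then ignored for about that many rounds. The upper bound shows that no sample, of any size, does worse.

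Consider one arm and drop its index. Fix $\delta>0$, and put
$$\ell_\theta=\frac{p_\theta}{p_{\theta_0}},\qquad L_n(\theta)=\prod_{i=1}^n\ell_\theta(X_i),\qquad F=\{\theta:|\mu(\theta)-\mu(\theta_0)|\ge\delta\},$$
$$N_n=\int_FL_n^\alpha\,d\Pi,\qquad Z_n=\int_{F^c}L_n^\alpha\,d\Pi,\qquad R_n=\frac{N_n}{Z_n}.$$
Thus $R_n$ is the $\alpha$-posterior odds of $F$. We abbreviate $A_\lambda(\theta)=\mathbb E\,\ell_\theta^\lambda$ for $\lambda\in[0,1)$, with $\ell_\theta^0=1$.

Contraction proofs treat $N_n$ and $Z_n$ separately. They bound $N_n$ through affinities (Walker and Hjort, 2001) and $Z_n$ through Jensen's inequality on a KL or Rényi ball (Ghosal et al., 2000; Shen and Wasserman, 2001; Zhang and Gao, 2020). The use of very small Hellinger balls goes back to Le Cam (1973). We combine these ideas in a joint estimate, which retains both the exact exponent and exponential decay in $n$.

**Lemma 5 (Small evidence).** *Let $\alpha\in(0,1]$ and suppose Assumptions 3.1 and 3.2 hold. For $\lambda\in[0,1)$ and $\eta>0$, there is a constant $C$ such that, for all $n\ge1$, $u>0$ and $\theta\in\Theta$,*
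$$\mathbb E\big[L_n(\theta)^\lambda\,\mathbb 1\{Z_n\le u\}\big]\le C\,(A_\lambda(\theta)+\eta)^n\,u^{(1-\lambda)/b}.\tag{7}$$
*In particular,*
$$\mathbb P(Z_n\le u)\le C(1+\eta)^nu^{1/b}.\tag{8}$$

By (8) and $\mathbb E(N_n+Z_n)\le1$, the $\alpha$-posterior is almost surely well defined. Summing (7) over dyadic values of $u$ gives the main lemma.

**Lemma 6 (Time-uniform odds bound).** *Let $\alpha\in(0,1)$ and suppose Assumptions 3.1 and 3.2 hold. There are $c,C>0$ such that $W=\max\{1,\sup_{n\ge1}e^{cn}R_n\}$ satisfies $\mathbb P(W>x)\le Cx^{-s}$ for all $x>0$.*

To pass to the regret, fix a level $y<\mu_{0,1}$ that exceeds every suboptimal mean. Use $\delta=|\mu_{0,k}-y|$ for arm $k$, and write $R_{k,n}$ for its odds. Define
$$U=\#\{t\le T:\Delta_{i_t}>0,\ \mu(\theta^t_{i_t})\le y\},\qquad Q_k=\#\{t\le T:i_t=k,\ \mu(\theta_k^t)>y\}.$$
Then
$$\mathrm{Regret}(T)\le U\max_k\Delta_k+\sum_{k:\Delta_k>0}\Delta_kQ_k.\tag{9}$$
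The next lemma is a tail version of the geometric waiting-time argument of Agrawal and Goyal (2012, 2013).

**Lemma 7.** *Suppose $R_{k,n}\le W_ke^{-cn}$ for all $k$ and $n$, where $W_k\in[1,\infty)$ is a function of $\mathcal X$. Put $\Lambda=W_1/(1-e^{-c})$. Then $\mathbb P(U>x\mid\mathcal X)\le2e^{-x/(3\Lambda)}$. For each suboptimal arm $k$,*
$$Q_k\le c^{-1}\log(TW_k)+M_k,\qquad\text{where }\mathbb E\,e^{M_k}\le e^{e-1}.$$

Both lower bounds use a Bernoulli reward with bounded symmetric noise. Let
$$w(v)=\frac1{v\log^2(e/v)},\qquad 0<v<1.$$
This is a probability density. It decreases on $(0,1/e)$ and has minimum $e/4>1/2$. Let $\varphi:[0,\infty)\to(0,1]$ be convex and decreasing, with $\varphi(0)=1$. For $\theta\in\Theta=(0,1)$, write $z=\theta-3/4$ and define densities on $(0,1)$ by
$$g_\theta(v)=c_\theta\,\varphi\big(z^2w(v)\big),\qquad f_\theta=\chi(\theta)w+(1-\chi(\theta))g_\theta,\qquad\chi(\theta)=(1-4\theta)_+^4.$$
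By Jensen's inequality, the normalizing constant satisfies $1\le c_\theta\le1/\varphi(z^2)$.

The reward is $X=Y+SV/2$, where $Y\sim\mathrm{Bernoulli}(\theta)$, $V\sim f_\theta$ and a fair sign $S$ are independent. If $j\in\{0,1\}$ is the integer nearest to $x$ and $v=2|x-j|$, then
$$p_\theta(x)=\theta^j(1-\theta)^{1-j}f_\theta(v),\qquad\mu(\theta)=\theta.\tag{10}$$
We take $\theta_{0,1}=3/4$ and $\theta_{0,2}=1/2$. Under the best arm, $V$ is uniform. A very small value of $V$ is strong evidence for $\theta<1/4$.

**Lemma 8.** *In model (10), let $\alpha\in(0,1]$ and $\Pi_1([1/16,1/8])>0$. Suppose the odds of $\{\theta\le1/4\}$ under $\Pi_{2,n}$ are almost surely summable in $n$. Put $\Psi(\omega)=\int\varphi(z^2\omega)^\alpha\,\Pi_1(d\theta)$. There are $c,C>0$ such that, whenever $\omega\ge e$, $1\le m\le T$ and $Cm\,\omega^{-\alpha}\Psi(\omega)\le1$,*
$$\mathbb P\big(\mathrm{Regret}(T)\ge m/4\big)\ge\frac c{\omega\log^2\omega}.$$

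Theorem 2 follows with $\varphi(t)=(1+t)^{-1/(\beta-1)}$, and Theorem 3 with $\varphi(t)=e^{-\sqrt t}$.

## 4 Examples

We begin with the regular models of classical asymptotic statistics.

**Definition 9 (Regular problem).** A problem is *regular* if:

- $\Theta$ is an open interval and the rewards are uniformly bounded;
- at every $\theta$, the model is differentiable in quadratic mean (DQM) with positive Fisher information;
- each prior has a positive, continuous and bounded density.

**Corollary 10.** *Let $\alpha\in(0,1]$. Then $\alpha$-TS has $\mathcal O(\log T)$ expected regret on every regular problem if and only if $\alpha\le1/2$. For $\alpha\in(1/2,1]$,*
$$\max_{\text{regular problems}}\ \limsup_{T\to\infty}\frac{\log(1+\mathbb E[\mathrm{Regret}(T)])}{\log T}=\frac{2\alpha-1}{2\alpha+1}.$$
*One problem with uniform priors attains the maximum for all these values of $\alpha$.*

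In the extremal problem, the sample mean gives uniformly consistent tests. The classical BvM theorem (van der Vaart, 1998, Theorem 10.1) therefore applies at every parameter. Standard TS still has regret $T^{1/3+o(1)}$ there.

The positive half of the corollary covers, for example, the location family with noise density $\cos^2(\pi x/2)$ on $[-1,1]$ and a bounded parameter interval. Any two members of this family have infinite KL divergence, so KL and order-2 balls have prior mass zero.

Many familiar priors are $(\beta,\infty)$-thick for every $\beta$. For them, Theorem 1 gives (5) for **all** $\alpha<1$, and (4) with every exponent below $1/\alpha$. This is a far-tail counterpart of the lighter upper quantiles under tempering that Jaiswal et al. (2023) observed in experiments. We give two cases.

**Exponential families.** Consider an exponential family of any dimension that satisfies Assumption 3.1. Let $\psi$ be its log-partition function, and let $\theta_0$ be an interior natural parameter. Then
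$$(\beta-1)D_\beta(\theta_0,\theta)=\psi(\beta\theta_0+(1-\beta)\theta)-\beta\psi(\theta_0)-(1-\beta)\psi(\theta),$$
which tends to zero as $\theta\to\theta_0$. It therefore suffices that $\theta_0$ lie in the support of the prior, which need not have a density.

**Logistic Gaussian process priors.** Hoeffding's lemma, applied under $p_\vartheta$ to the log-likelihood ratio, gives
$$\sup_x\Big|\log\frac{p_\theta(x)}{p_\vartheta(x)}\Big|\le t\quad\Longrightarrow\quad D_\beta(\theta,\vartheta)\le\frac{\beta^2t^2}{2(\beta-1)}\qquad(\beta>1).\tag{11}$$
Let $p_\theta=e^{\theta}/\int_0^1e^{\theta}$ on $[0,1]$, where $\theta$ is a Gaussian process with full support in $C[0,1]$. Since $|\log(p_{\theta_0}/p_\theta)|\le2\|\theta-\theta_0\|_\infty$, this prior is $(\beta,\infty)$-thick at every positive continuous density, for every $\beta$. For such arms and every $\alpha<1$,
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Regret}(T)]}{\log T}\le\sum_{k:\Delta_k>0}\frac1{2\alpha(1-\alpha)\Delta_k}.$$

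## 5 Concluding remarks and open problems

Posterior contraction may ignore samples of small probability. Regret cannot, because the odds against the truth determine how long the best arm waits to be played again. This is why the order of the neighborhood and the value of $\alpha$ determine the growth rate of the regret.

Three questions remain open. First, Theorems 1 and 2 differ by logarithmic factors. Second, our lower bounds occur at a specially constructed parameter, and it would be useful to know how large the set of such parameters can be in one regular model. Third, we have kept $\alpha$ fixed. We do not know the best regret under (6) when $\alpha$ may decrease with the horizon.

## Appendix A. Notations

Probabilities and expectations refer to the true reward laws and the randomization of the algorithm, unless a subscript indicates otherwise. Positive constants $c,C$ may depend on the problem, $\alpha$, $n_0$ and fixed auxiliary parameters. They never depend on $T,n,m,u,x$ or $\omega$. The value of $C$ may change between occurrences.

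## Appendix B. Proofs

### B.1 Upper bounds

Assumption 3.1 gives $h_0\in(0,1)$ such that $h(\theta,\theta_0)\ge h_0$ on $F$. By (1), there is $\varepsilon_0\in(0,1]$ with $B(\varepsilon_0)\subseteq F^c$. Jensen's inequality, applied under $p_{\theta_0}$ if $\lambda\le1/2$ and under $p_\theta$ otherwise, gives
$$\sup_{\theta\in F}A_\lambda(\theta)\le(1-h_0^2)^{2\min\{\lambda,1-\lambda\}}<1,\qquad0<\lambda<1.\tag{12}$$
Since $\mathbb E\,\ell_\theta\le1$, Hölder's inequality gives, for every nonnegative function $H$ of one observation,
$$\mathbb E[\ell_\theta^\lambda H^{1-\lambda}]\le(\mathbb EH)^{1-\lambda}.\tag{13}$$

**Proof of Lemma 5.** *Case 1: $b=d/2$.* Define $\varepsilon$ by $u=\kappa\varepsilon^d/(2e)$. If $\varepsilon>\varepsilon_0$, then $u$ is bounded away from zero, and (7) holds because its left side is at most $A_\lambda(\theta)^n$.

Suppose $\varepsilon\le\varepsilon_0$, and let $\nu=\Pi(\cdot\mid B(\varepsilon))$. Then
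$$Z_n\ge\kappa\varepsilon^de^{-\alpha}\,\nu(L_n\ge e^{-1})\ge2u\,\nu(L_n\ge e^{-1}).$$
So $Z_n\le u$ implies $\nu(L_n<e^{-1})\ge1/2$. A product of $n$ factors that is below $e^{-1}$ has a factor below $e^{-1/n}$. Therefore
$$\mathbb 1\{Z_n\le u\}\le2\sum_{i=1}^n\int\mathbb 1\{\ell_\vartheta(X_i)<e^{-1/n}\}\,\nu(d\vartheta).\tag{14}$$
For $\vartheta\in B(\varepsilon)$, (1) gives $\mathbb E(1-\sqrt{\ell_\vartheta})^2\le\varepsilon^2$. As $1-e^{-1/(2n)}\ge1/(4n)$, Markov's inequality yields
$$\mathbb P\big(\ell_\vartheta(X_i)<e^{-1/n}\big)\le16n^2\varepsilon^2.$$
Multiply (14) by $L_n(\theta)^\lambda$ and take expectations. In the $i$th term, apply (13) to $X_i$ and use independence for the other observations. The left side of (7) is then at most
$$2nA_\lambda(\theta)^{n-1}(16n^2\varepsilon^2)^{1-\lambda}\le32n^3A_\lambda(\theta)^{n-1}(2eu/\kappa)^{(1-\lambda)/b}.$$
For $A\in[0,1]$ we have $A^{n-1}\le\eta^{-1}(1+\eta)^{1-n}(A+\eta)^n$. Since $n^3(1+\eta)^{-n}$ is bounded, (7) follows.

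*Case 2: $\beta>1$ and $b=\alpha/(\beta-1)$.* Let $\varepsilon\le\varepsilon_0$, $\vartheta\in B(\varepsilon)$ and $H_\vartheta=\ell_\vartheta^{1-\beta}$. By the definition of the ball, $\mathbb EH_\vartheta\le e^{(\beta-1)\varepsilon^2}$. Convexity gives $1-H_\vartheta\le(\beta-1)(\ell_\vartheta-1)$. By the Cauchy–Schwarz inequality and (1),
$$\mathbb E(\ell_\vartheta-1)_+\le\tfrac12\int|p_\vartheta-p_{\theta_0}|\le\varepsilon.$$
Hence
$$\mathbb E(H_\vartheta-1)_+=\mathbb EH_\vartheta-1+\mathbb E(1-H_\vartheta)_+\le e^{(\beta-1)\varepsilon^2}-1+(\beta-1)\varepsilon.$$
Fix $\varepsilon$ so small that the right side is at most $\eta^{1/(1-\lambda)}$. The inequality $H^{1-\lambda}\le1+(H-1)_+^{1-\lambda}$ and (13) now give
$$\mathbb E[\ell_\theta^\lambda H_\vartheta^{1-\lambda}]\le A_\lambda(\theta)+\eta.\tag{15}$$
Put $q=(1-\lambda)/b$, so that $\alpha q=(\beta-1)(1-\lambda)$. With $\nu=\Pi(\cdot\mid B(\varepsilon))$, Jensen's inequality gives
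$$\mathbb 1\{Z_n\le u\}\le u^qZ_n^{-q}\le\frac{u^q}{\Pi(B(\varepsilon))^q}\int\prod_{i=1}^nH_\vartheta(X_i)^{1-\lambda}\,\nu(d\vartheta).$$
Multiplying by $L_n(\theta)^\lambda$ and applying (15) to each observation proves (7).

In both cases, (8) is the choice $\lambda=0$. ∎

**Proof of Lemma 6.** Since $\alpha<1$ and $b>0$, we can choose $r$ with $\max\{1,s\}<r<1/\alpha$. Put $\lambda=\alpha r\in(0,1)$. Jensen's inequality gives $N_n^r\le\int_FL_n^\lambda\,d\Pi$. By (12) and Lemma 5 with a small $\eta$, there is $\rho<1$ such that
$$\mathbb E[N_n^r\,\mathbb 1\{Z_n\le u\}]\le C\rho^nu^{(1-\lambda)/b}\qquad\text{for all }u>0.$$
Let $\tau=r-(1-\lambda)/b=(r/s-1)/b$, which is positive. Splitting according to $2^ju<Z_n\le2^{j+1}u$, we obtain
$$\mathbb E[R_n^r\,\mathbb 1\{Z_n>u\}]\le C\rho^n\sum_{j\ge0}(2^ju)^{-r}(2^{j+1}u)^{(1-\lambda)/b}\le C\rho^nu^{-\tau}.$$
For $c,\zeta,\eta'>0$, take $u=(x^{-s}e^{-\zeta n})^b$. By (8) and Markov's inequality,
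$$\begin{aligned}\mathbb P(R_n>xe^{-cn})&\le C(1+\eta')^nu^{1/b}+Cx^{-r}e^{crn}\rho^nu^{-\tau}\\&=Cx^{-s}\Big[\big((1+\eta')e^{-\zeta}\big)^n+\big(\rho\,e^{cr+\zeta(r/s-1)}\big)^n\Big].\end{aligned}$$
Choose $c$ and $\zeta$ so that the second base is below one. Then choose $\eta'$ so that the first is below one. Summing over $n$ proves the claim for $x\ge1$. For $x<1$ it holds once $C\ge1$. ∎

**Proof of Lemma 7.** Condition on $\mathcal X$, so that all the measures $\Pi_{k,n}$ are fixed. In each round, generate the draws of arms $2,\dots,K$ first. Call the round *open* if all these draws have mean at most $y$.

For each $n$, prepare an independent i.i.d. sequence from $\Pi_{1,n}$. In open rounds during which arm 1 has $n$ observations, read its draws successively from this sequence. Use fresh draws in all other rounds. This construction does not change the law of the algorithm.

Let $G_n$ be the number of terms of the $n$th sequence that precede its first term with mean above $y$. Every round counted by $U$ is open and has $\mu(\theta_1^t)\le y$. In an open round with $\mu(\theta_1^t)>y$, arm 1 is played and its number of observations increases. Hence $U\le\sum_{n\ge n_0}G_n$.

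The $G_n$ are independent geometric variables. Their means $o_n$ are the odds of $\{\mu\le y\}$ under $\Pi_{1,n}$, so $o_n\le R_{1,n}$ and $\sum_no_n\le\Lambda$. Define $\gamma$ by $e^\gamma-1=1/(2\Lambda)$. Since $\Lambda\ge1$, we have $\gamma\ge1/(3\Lambda)$. Moreover,
$$\mathbb E[e^{\gamma U}\mid\mathcal X]\le\prod_n\Big(1-\frac{o_n}{2\Lambda}\Big)^{-1}\le\Big(1-\sum_n\frac{o_n}{2\Lambda}\Big)^{-1}\le2.$$
Markov's inequality gives the first claim.

For a suboptimal arm $k$, put $m_k=c^{-1}\log(TW_k)$. The arm is played at most $m_k$ times while it has fewer than $m_k$ observations. Let $M_k$ count the rounds $t\le T$ in which it has at least $m_k$ observations and $\mu(\theta_k^t)>y$. Given $\mathcal X$ and the past, each round is counted with probability at most $W_ke^{-cm_k}=1/T$. Thus $\mathbb E\,e^{M_k}\le(1+(e-1)/T)^T\le e^{e-1}$, and $Q_k\le m_k+M_k$. ∎

**Proof of Theorem 1.** We may assume that some arm is suboptimal. Apply Lemma 6 to every arm and take the smallest of the constants $c$. Each $W_k$ has a polynomially decaying tail, and $W_1$ has exponent $s$. If $\xi$ is an independent standard exponential variable, Lemma 7 gives
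$$\mathbb P(U>x)\le2\,\mathbb E\,e^{-x/(3\Lambda)}=2\,\mathbb P(3\Lambda\xi>x)\le Cx^{-s}\,\mathbb E\xi^s.$$
The variables $\log W_k$ and $M_k$ have exponentially decaying tails, uniformly in $T$. So (9) and a union bound prove (4). Integrating (4) and using $\mathrm{Regret}(T)\le T\max_k\Delta_k$ gives the bounds on the expectation.

Now let $\alpha<\alpha_c$. Then $s>1$, so $\mathbb EU$ is bounded in $T$. For a suboptimal arm $k$, put $q_n=\Pi_{k,n}(\mu>y)$. The arm is played at most once while it has exactly $n$ observations. Given $\mathcal X$, such a play contributes to $Q_k$ with probability at most $Tq_n$. Therefore
$$\mathbb EQ_k\le\sum_{n\ge1}\mathbb E\min\{1,Tq_n\}.$$
Fix $J,\zeta>0$ with $J+\zeta<I_k(y)$. For this arm, $q_n\le Z_n^{-1}\int_{\{\mu>y\}}L_n^\alpha\,d\Pi_k$, and the integral has expectation at most $e^{-n(J+\zeta)}$. Hence
$$\mathbb E\min\{1,Tq_n\}\le\mathbb P(Z_n\le e^{-\zeta n})+\min\{1,Te^{-nJ}\}.$$
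The first term is summable by (8) with a small $\eta$. It follows that $\mathbb EQ_k\le J^{-1}\log T+C$. Insert this in (9), divide by $\log T$ and let $T\to\infty$. Letting $J\uparrow I_k(y)$ for each arm, and then $y\uparrow\mu_{0,1}$, proves (5). ∎

### B.2 Lower bounds

**Proof of Lemma 8.** Let $V_1$ be the noise magnitude in the first warm-up reward of arm 1. It is uniform on $(0,1)$. Let $\mathcal E=\{w(V_1)\ge\omega\}$ and $v_0=1/(36\,\omega\log^2\omega)$. For $\omega\ge e$ we have $\log(e/v_0)\le6\log\omega$, so $w(v_0)\ge\omega$. Since $w$ decreases on $(0,v_0]$, we get $\mathbb P(\mathcal E)\ge v_0$.

From (10),
$$p_\theta(x)\ge\frac{w(v)}{256}\ge\frac1{512}\quad\Big(\tfrac1{16}\le\theta\le\tfrac18\Big),\qquad p_\theta(x)\le\frac{\varphi(z^2w(v))}{\varphi(1)}\le\frac1{\varphi(1)}\quad\Big(\theta\ge\tfrac14\Big).$$
Use the bounds that depend on $v$ for the first observation, and the constant bounds for the other $n_0-1$ observations. On $\mathcal E$, this gives
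$$\Pi_{1,n_0}(\theta\ge1/4)\le C_0\,\omega^{-\alpha}\Psi(\omega)$$
for a constant $C_0$. With $C=2C_0$ in the hypothesis, the right side is at most $1/(2m)$.

Suppose that, in each of the first $m$ rounds, the draw of arm 1 is below $1/4$ and the draw of arm 2 is above $1/4$. Then arm 2 is played throughout, the posterior of arm 1 does not change, and the regret is at least $m/4$. Given $\mathcal X$, on $\mathcal E$, this has probability at least
$$\Big(1-\frac1{2m}\Big)^m\prod_{n\ge n_0}\Pi_{2,n}(\theta>1/4)\ \ge\ \frac12\prod_{n\ge n_0}\Pi_{2,n}(\theta>1/4).$$
The infinite product is almost surely positive because the odds are summable. It is independent of $\mathcal E$ and does not depend on $m$, $\omega$ or $T$. Taking expectations completes the proof. ∎

**Proof of Theorem 2.** If $\beta\le1$, replace $\beta$ by $1+2\alpha/d$. If $d=\infty$, replace $d$ by $2\alpha/(\beta-1)$. Each replacement strengthens the thickness requirement and leaves $b$ unchanged. We may therefore assume $\beta>1$ and $d<\infty$.

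Use model (10) with $\varphi(t)=(1+t)^{-1/(\beta-1)}$. Let $\Pi_k$ have density proportional to $|\theta-\theta_{0,k}|^{d-1}$ on $(0,1)$. Both priors are $(\beta,d)$-thick once we show that
$$D_\beta(\theta_{0,k},\theta)\le C(\theta-\theta_{0,k})^2\qquad\text{when }|\theta-\theta_{0,k}|\le1/8.\tag{16}$$
In both ranges, $\chi(\theta)=0$.

For $k=1$, the divergence is the sum of a contribution from $Y$ and one from $V$. The first is at most $Cz^2$ by (11). The second equals
$$\frac1{\beta-1}\log\int_0^1g_\theta^{1-\beta}=\frac1{\beta-1}\log\big\{c_\theta^{1-\beta}(1+z^2)\big\}\le\frac{z^2}{\beta-1}.$$
For $k=2$, note that, for all $v$ and $z\neq0$,
$$\big|\partial_\theta\log\varphi(z^2w(v))\big|\le\frac2{(\beta-1)|z|}.\tag{17}$$
The same bound holds for $|\partial_\theta\log c_\theta|$. So $\log p_\theta(x)$ is Lipschitz in $\theta\in[3/8,5/8]$, uniformly in $x$, and (11) gives (16).

The rewards are bounded, so Assumption 3.1 holds. Apply Lemma 6 to arm 2 with $\delta=1/4$, or its analogue in Appendix C if $\alpha=1$. This gives the summability required in Lemma 8.

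Since $b\le\alpha/(\beta-1)$, we have $\varphi(t)^\alpha\le\min\{1,t^{-b}\}$. Since also $2b\le d$, for $\omega\ge e$,
$$\Psi(\omega)\le C\int_0^{\omega^{-1/2}}t^{d-1}dt+C\omega^{-b}\int_{\omega^{-1/2}}^1t^{d-1-2b}dt\le C\omega^{-b}\log\omega.$$
The hypothesis of Lemma 8 therefore holds if $Cm\,\omega^{-1/s}\log\omega\le1$. This is true for all $m\ge2$ when $\omega=(C_1m\log m)^s$ and $C_1$ is a large enough constant. For this choice, $\omega\log^2\omega\le Cm^s(\log m)^{s+2}$, which proves the tail bound. Taking $m=T$ gives the bound on the expectation. ∎

**Proof of Theorem 3.** Use model (10) with $\varphi(t)=e^{-\sqrt t}$. Let $\Pi_1$ have density proportional to $\exp(-|z|^{-a})$. Let $\Pi_2$ be the point mass at $1/2$, so that arm 2 trivially satisfies (6) and the condition of Lemma 8.

For $|z|\le1/8$, the ratio $\log(p_{3/4}/p_\theta)$ is a sum of two terms. The Bernoulli term is bounded by $C|z|$ and has mean at most $Cz^2$. The other term is
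$$\Gamma=|z|\sqrt{w(V)}-\log c_\theta,$$
where $V$ is uniform and $0\le\log c_\theta\le|z|$. Since $\mathbb E\,w(V)=1$, we have $\mathbb E\Gamma^2\le2z^2$. The inequalities $\log t\le t-1$ and $e^{-t}-1+t\le t^2/2$ give
$$\mathbb E\Gamma=\mathbb E\big[|z|\sqrt{w(V)}\big]+\log\mathbb E\,e^{-|z|\sqrt{w(V)}}\le z^2/2.$$
So the set in (6) contains $\{|z|\le c\varepsilon\}$ for a small constant $c$. Integrating the prior density over $c\varepsilon/2\le|z|\le c\varepsilon$ proves (6).

Next, $\alpha t\sqrt\omega+t^{-a}\ge\alpha\,\omega^{a/(2+2a)}$ for all $t>0$, as one sees by comparing $t$ with $\omega^{-1/(2+2a)}$. Therefore
$$\Psi(\omega)\le C\exp\big\{-\alpha\,\omega^{a/(2+2a)}\big\}.$$
Lemma 8 applies with $m=T\ge2$ and $\omega=(C_1\log T)^{2+2/a}$ for a large constant $C_1$. Since $\omega\log^2\omega\le C(\log T)^{3+2/a}$, the theorem follows. ∎

### B.3 Regular problems

**Proof of Corollary 10.** In a regular problem, Assumption 3.1 follows from (2). By DQM, $D_{1/2}(\theta_0,\theta)\le C(\theta-\theta_0)^2$ near each $\theta_0$. The priors are therefore $(1/2,1)$-thick, which gives $\alpha_c=1/2$ and $s=2/(2\alpha+1)$. Theorems 1 and 4 give the upper bounds.

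For the lower bounds, take the problem in the proof of Theorem 2 with $(\beta,d)=(2,1)$. It has uniform priors and does not depend on $\alpha$. For $\alpha\ge1/2$ it has $s=2/(2\alpha+1)$. It remains to check DQM.

- At $\theta\notin\{1/4,3/4\}$, the function $\log p_\theta(x)$ is continuously differentiable in $\theta$. Its derivative is locally bounded, uniformly in $x$. This follows from (17) and, for $\theta<1/4$, from $w\le f_\theta/\chi(\theta)$ and $g_\theta\le f_\theta/(1-\chi(\theta))$. Dominated convergence gives DQM.
- At $\theta=1/4$, the same argument applies with $g_\theta$ in place of $f_\theta$. The replacement changes $\sqrt{p_\theta}$ by at most $\sqrt{2\chi(\theta)}=o(|\theta-1/4|)$ in $L^2$, so it does not affect DQM.
- At $\theta=3/4$, we have $|\sqrt{g_\theta}-1|\le z^2+\min\{1,z^2w\}$. By dominated convergence,
$$\int_0^1\min\{1,z^2w\}^2\le z^2\int_0^1w\min\{1,z^2w\}=o(z^2).$$
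So the model is DQM there, with the Bernoulli score.

Because $Y$ and $V$ are independent, the Fisher information is everywhere at least $1/\{\theta(1-\theta)\}$. The problem is therefore regular. ∎

## Appendix C. The case $\alpha=1$ (standard TS)

**Proof of Theorem 4.** Assumption 3.1 holds by (2), and Lemmas 5 and 7 are valid for $\alpha=1$. It suffices to prove Lemma 6 with any exponent $s'\in(0,s)$. We use the testing argument of Schwartz (1965).

Write $s'=1/(\lambda^{-1}+b)$ with $\lambda\in(0,1)$. Let $\phi_n$ be the indicator that the sample mean of $X_1,\dots,X_n$ differs from $\mu(\theta_0)$ by at least $\delta/2$. Sub-Gaussianity gives
$$\mathbb E\phi_n\le2e^{-n\delta^2/(8\sigma^2)},\qquad\sup_{\theta\in F}\mathbb E_\theta(1-\phi_n)\le e^{-n\delta^2/(8\sigma^2)}.$$
Since $\mathbb EN_n\le1$, Hölder's and Jensen's inequalities give, for some $c_\lambda>0$,
$$\mathbb EN_n^\lambda\le(\mathbb E\phi_n)^{1-\lambda}+\Big(\int_F\mathbb E_\theta(1-\phi_n)\,\Pi(d\theta)\Big)^\lambda\le3e^{-c_\lambda n}.$$
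Take $u=(x^{-s'}e^{-\zeta n})^b$ and note that $\lambda(1-s'b)=s'$. By (8) and Markov's inequality,
$$\begin{aligned}\mathbb P(R_n>xe^{-cn})&\le\mathbb P(Z_n\le u)+\mathbb P(N_n>xe^{-cn}u)\\&\le Cx^{-s'}\Big[\big((1+\eta)e^{-\zeta}\big)^n+e^{-n\{c_\lambda-\lambda(c+\zeta b)\}}\Big].\end{aligned}$$
Choose $c$ and $\zeta$, and then $\eta$, so that both terms decay geometrically. Summing over $n$ gives $\mathbb P(W>x)\le Cx^{-s'}$. The first paragraph of the proof of Theorem 1 now applies with $s'$ in place of $s$. ∎
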